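\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\OO}{\mathcal{O}}

\title{Carleman Lifting for Identification of Analytic Systems with Guaranteed Error Bounds over Prescribed Horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An autonomous real analytic system with an equilibrium at the origin is identified from trajectories by a linear model acting on the monomials of degree at most $N$. The model matrix is given in closed form, as a weighted least-squares estimate corrected by a boundary term. An explicit, though conservative, bound on the state error is derived. For exact, suitably initialized trajectories, the bound decays geometrically in $N$, uniformly over a compact set of initial states and over any horizon shorter than the records. If the Jacobian at the origin is Hurwitz and the record length grows linearly in $N$, the decay is uniform over all time, on any compact subset of the region of attraction with nonempty interior. On convex forward invariant sets, with longer records, the exponential rate equals that of the best polynomial predictor. In the stable case, a model of accuracy $\Delta$ can be reduced to $O(\log(1/\Delta)\log\log(1/\Delta))$ states. This order is shown to be necessary, whatever the lifting, for an explicit quadratic system in each dimension $d\geq2$.
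\end{abstract}

\section{Introduction}

A linear model of a nonlinear system is most useful when its accuracy and its horizon of validity can both be chosen in advance. This paper shows that both can be chosen for linear models that act on the monomials of the state and are identified from trajectories of an analytic system.

The starting point is the work of Abudia, Rosenfeld, and Kamalapurkar \cite{ARK}, who estimate a truncated Carleman matrix $A$ by a matrix $\hat A$ computed from data. Building on \cite{ASM}, their main theorem bounds the state error by $D\mu^N+t\overline B\overline z\overline A$, where $\overline A=\|A-\hat A\|$. The bound holds on an interval $[0,\tau^*]$ fixed by the Maclaurin coefficients of the vector field. Its second term is not shown to vanish as $N$ grows, and it relies on a conditioning assumption on an unmeasured matrix. A user-defined horizon and a direct bound on the first $d$ states are left open there.

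When the vector field is known, the Carleman truncation converges geometrically over limited horizons, and over all time under stability and smallness conditions \cite{AZSM,BC}. Some restriction is unavoidable, since the truncation can diverge inside the region of attraction (Section \ref{sec:ex}). Analytic continuation has been used to remove this divergence for particular known equations \cite{Zhu}.

For data-driven models, finite-horizon convergence without a rate is proved in \cite{KM}, and algebraic rates for finite element, kernel, and Bernstein dictionaries are given in \cite{ZZ,Koehne,YM}. For analytic systems, \cite{MM} treats eigenvalues and eigenfunctions, and \cite{Fassler} obtains superpolynomial mean-square rates for one time step. Computable forecast bounds appear in \cite{Conradie}, and preservation of quasi-dissipativity for large samples is shown in \cite{Cuk}. Time-uniform bounds are available for forecasts of distributions of ergodic systems \cite{Inz}. These results do not provide a geometric rate for the state error that is uniform in time and over arbitrary compact subsets of a region of attraction.

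In this paper, the lifting, the model class, and the type of data in \cite{ARK} are retained, but the formula for $\hat A$ is changed. The model is then compared with the flow directly, and not with $A$. Three results are obtained for autonomous analytic systems.
\begin{enumerate}
\item Theorem \ref{th:main} bounds the state error over the data window with no stability, invariance, or smallness condition on the system. For a Hurwitz Jacobian, it gives a bound for all $t\geq0$ on compact subsets of the region of attraction. With sufficiently accurate, long, and well-placed records, any error bound $\Delta$ is met with $N=O(\log(1/\Delta))$.
\item Theorem \ref{th:rate} shows that in the stable case, with exact data on a convex forward invariant set, no predictor of degree $N$ in the initial state has a better exponential rate.
\item Theorem \ref{th:order} reduces the number of states in the stable case to $O(\log(1/\Delta)\log\log(1/\Delta))$. A matching lower bound holds for an explicit quadratic field with a nonresonant, oscillatory, stable Jacobian. It also holds for almost every convex combination of that field with any analytic field having the same Jacobian.
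\end{enumerate}

Several ingredients are borrowed. Without its weight and boundary term, the estimator is generator extended dynamic mode decomposition \cite{Klus} sampled along trajectories. The boundary term is the upwind flux of finite element methods \cite{LR}, and it is a continuous-time counterpart of the zero padding that enforces stability in subspace identification \cite{Mac}. Exponentially weighted trajectory integrals are used for generator learning in \cite{Meng}. The passage from energy bounds to peak bounds at the cost of the model order follows an idea in \cite{BD}.

Section \ref{sec:prob} states the problem and Section \ref{sec:lift} defines the estimator. The error bounds are proved in Section \ref{sec:err} and used for order selection in Section \ref{sec:alg}. Section \ref{sec:opt} treats optimality. Examples, a discussion, and conclusions follow in Sections \ref{sec:ex}--\ref{sec:con}.

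\section{Problem Statement}\label{sec:prob}

Throughout, $\|\cdot\|$ is the maximum norm or the matrix norm it induces, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|_F$ is the Frobenius norm. For $W\subset\R^n$, $W_\rho$ is the set of points of $\mathbb C^n$ at $\|\cdot\|$-distance less than $\rho$ from $W$.

Let $f$ be an unknown real analytic vector field on an open set $U\subset\R^d$, with $f(0)=0$ and $J=Df(0)$. Let $\phi_t=(\phi_t^1,\dots,\phi_t^d)$ be the flow of
\begin{equation}
\dot x=f(x).
\end{equation}
Let $K\subset U$ be a compact set of initial states that contains the origin. Given $\Delta>0$ and a horizon $\tau^*\leq\infty$, a linear model is sought whose first $d$ states stay within $\Delta$ of $\phi_t(x)$ up to time $\tau^*$, for every $x\in K$. The data are recorded on $[0,T]$. The following two assumptions are alternatives.

\begin{assumption}\label{as:fin}
The solutions starting in $K$ exist on $[0,T]$. In this case, $\OO=\{\phi_t(x):x\in K,\ 0\leq t\leq T\}$.
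\end{assumption}

\begin{assumption}\label{as:inf}
The matrix $J$ is Hurwitz and $K$ lies in the region of attraction of the origin. In this case, $\OO=\{\phi_t(x):x\in K,\ t\geq0\}$.
\end{assumption}

Under Assumption \ref{as:inf}, compactness of $K$ gives $C\geq1$ and $\lambda>0$ such that
\begin{equation}\label{eq:decay}
\|e^{Jt}\|\leq Ce^{-2\lambda t},\qquad \|\phi_t(x)\|\leq Ce^{-2\lambda t},\qquad x\in\OO,\ t\geq0.
\end{equation}
In both cases $\OO$ is compact. Hence there are positive constants $r,F,L,M$ such that $\OO_r\cap\R^d\subset U$, $f$ extends holomorphically to $\OO_r$, and
\begin{equation}\label{eq:prior}
\|f(z)\|\leq F,\qquad\|Df(z)\|\leq L,\qquad\|z\|\leq M,\qquad z\in\OO_r.
\end{equation}
These constants play the role that the Maclaurin decay constants play in \cite{ARK}. They are needed to evaluate the error bound, but they do not appear in the estimator. The Maclaurin series of $f$ need not converge on $K$.

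\section{Data-driven Carleman Lifting with a Boundary Term}\label{sec:lift}

Let $l(x)\in\R^{\MM}$, $\MM=\binom{N+d}{d}-1$, list the monomials of degrees $1$ to $N$, beginning with $x_1,\dots,x_d$. Their span is denoted by $V_N$. Given records $\gamma_1,\dots,\gamma_m$, let
\[
\Gamma(s)=[l(\gamma_1(s)),\dots,l(\gamma_m(s))],\qquad G_0=\tfrac1m\Gamma(0)\Gamma(0)^\top.
\]

\begin{assumption}\label{as:data}
The records $\gamma_i:[0,T]\to U$ are Lipschitz, start in $K$, and satisfy $\|\dot\gamma_i-f(\gamma_i)\|\leq\delta\leq1$ almost everywhere. The matrix $G_0$ is nonsingular.
\end{assumption}

Exact trajectories have defect $\delta=0$. A positive defect accounts for disturbances and for interpolation of noisy samples. The quality of the initial states is measured by the computable number
\[
\Lambda=\max_{x\in K}\big(l(x)^\top G_0^{-1}l(x)\big)^{1/2}.
\]
The mean of $l^\top G_0^{-1}l$ over the initial states is $\MM$, so $\Lambda\geq1$. By the Cauchy--Schwarz inequality,
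\begin{equation}\label{eq:norming}
|c^\top l(x)|\leq\Lambda|G_0^{1/2}c|\leq\Lambda\max_i|c^\top l(\gamma_i(0))|,\qquad x\in K,\ c\in\R^{\MM}.
\end{equation}

If $K$ has nonempty interior, one may use \emph{Fekete points}, that is, $m=\MM$ initial states that maximize $|\det\Gamma(0)|$. Cramer's rule then gives
\begin{equation}\label{eq:fekete}
l(x)=\sum_{i=1}^{\MM}w_i(x)\,l(\gamma_i(0)),\qquad |w_i|\leq1\text{ on }K,
\end{equation}
and therefore $\Lambda\leq\MM$.

For a discount rate $\sigma\geq0$, define $G_T=\frac1m e^{-2\sigma T}\Gamma(T)\Gamma(T)^\top$ and
\begin{equation}\label{eq:est}
G=\frac1m\int_0^Te^{-2\sigma s}\Gamma\Gamma^\top ds,\qquad
H=\frac1m\int_0^Te^{-2\sigma s}\dot\Gamma\Gamma^\top ds-G_T,\qquad
\hat A=HG^{-1}.
\end{equation}
The matrix $G$ is positive definite because $G_0$ is and $\Gamma$ is continuous. The identified model is $\dot{\hat z}=\hat A\hat z$, $\hat z(0)=l(x)$. Its first $d$ states are denoted by $\hat z|_d(t;x)$.

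Integration by parts gives
\begin{equation}\label{eq:lyap}
(\hat A-\sigma I)G+G(\hat A-\sigma I)^\top=H+H^\top-2\sigma G=-G_0-G_T.
\end{equation}
Thus $\hat A-\sigma I$ is Hurwitz for every data set that satisfies Assumption \ref{as:data}.

\section{Error Analysis over Prescribed Horizons}\label{sec:err}

Under Assumption \ref{as:fin}, enlarge $M$ so that $M\geq T$, and set $\rho=r/(2e^{LT}+F)$. Under Assumption \ref{as:inf}, set
\[
r_1=\frac{\lambda r}{CL},\qquad t_1=\max\Big\{0,\frac1{2\lambda}\log\frac{2C^2}{r_1}\Big\},\qquad
\rho=\frac{r_1e^{-Lt_1}}{4C},\qquad\kappa=e^{\lambda t_1}.
\]
Here $r_1\leq r/2$, since $2\lambda\leq\|J\|\leq L$. In both cases $2\rho<r\leq M$. Define
\[
\nu=\Big\lceil\frac{512M^2}{\rho^2}\log\frac{6M}\rho\Big\rceil,\quad N_0=(d+1)\nu+1,\quad
\varepsilon_N=2^{-\lfloor N/N_0\rfloor},\quad\beta_N=(4d+6)(N+5).
\]

\begin{theorem}\label{th:main}
Let Assumption \ref{as:data} hold, let $N\geq N_0$, and let $\hat A$ be given by \eqref{eq:est}.

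(a) Suppose that Assumption \ref{as:fin} holds and $\delta Te^{LT}\leq\rho$. Then for all $\sigma\geq0$, $x\in K$, and $t\in[0,T]$,
\[
\|\phi_t(x)-\hat z|_d(t;x)\|\leq D_a\,\beta_N\MM\Lambda\,e^{\sigma t}\big(\varepsilon_N+\delta+e^{-\sigma T}\big),\qquad
D_a=9M\Big(3+\frac{(1+F)T}\rho\Big).
\]

(b) Suppose that Assumption \ref{as:inf} holds, $\kappa M\delta<\lambda\rho^2$, and $\sigma=0$. Then $\hat A$ is Hurwitz, and for all $x\in K$ and $t\geq0$,
\[
\|\phi_t(x)-\hat z|_d(t;x)\|\leq D_b\,\beta_N\MM\Lambda\big(\varepsilon_N+\delta+e^{-\lambda T}\big),\qquad
D_b=\kappa M\Big(12+\frac2{\lambda\rho}+\frac{5(1+F)}\rho\sqrt{\frac T\lambda}\Big).
\]
\end{theorem}

The proof uses two lemmas. Along an exact record, $\phi_\tau(\gamma_i(s))$ depends only on $\tau+s$. The first lemma shows that the model tracks any polynomial family that nearly has this property and is small, after weighting, at the ends of the records.

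\begin{lemma}\label{lem:comp}
Let Assumption \ref{as:data} hold and fix $j\leq d$. Let $p(\tau,\cdot)\in V_N$ be continuously differentiable in $\tau\in[0,t]$, with $p(0,x)=x_j$. Put $\mathcal R_i(\tau,s)=(\partial_\tau-\partial_s)\,p(\tau,\gamma_i(s))$. Suppose that for all $i$ and $\tau$, and almost all $s$,
\[
e^{-\sigma(\tau+s)}|\mathcal R_i(\tau,s)|\leq a(\tau),\qquad e^{-\sigma(\tau+T)}|p(\tau,\gamma_i(T))|\leq b.
\]
Then for all $x\in K$,
\[
|p(t,x)-\hat z_j(t;x)|\leq\Lambda e^{\sigma t}\big(\sqrt{\MM T}\,\|a\|_{L^2(0,t)}+2\MM b\big).
\]
\end{lemma}

\begin{proof}
Write $p(\tau,x)=c(\tau)^\top l(x)$ and $\hat z_j(\tau;x)=\hat c(\tau)^\top l(x)$. Then $c(0)=\hat c(0)$ and $G\dot{\hat c}=H^\top\hat c$. With $\mathcal R=(\mathcal R_1,\dots,\mathcal R_m)^\top$, the definitions in \eqref{eq:est} give
\[
G\dot c-H^\top c=\frac1m\int_0^Te^{-2\sigma s}\Gamma(s)\mathcal R(\tau,s)\,ds+G_Tc.
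\]
Set
\[
S=G^{-1/2}H^\top G^{-1/2}-\sigma I,\qquad Q=G_0^{1/2}G^{-1/2},\qquad B=m^{-1/2}e^{-\sigma T}G^{-1/2}\Gamma(T).
\]
The vector $y=e^{-\sigma\tau}G^{1/2}(c-\hat c)$ satisfies $\dot y=Sy+u+Bv$ and $y(0)=0$, where
\[
u(\tau)=\frac{e^{-\sigma\tau}}m\,G^{-1/2}\int_0^Te^{-2\sigma s}\Gamma\mathcal R\,ds,\qquad
v(\tau)=m^{-1/2}e^{-\sigma(\tau+T)}\Gamma(T)^\top c(\tau).
\]
By hypothesis, $|v|\leq b$. Every unit vector $\xi$ satisfies $\frac1m\int_0^Te^{-2\sigma s}|\Gamma^\top G^{-1/2}\xi|^2ds=1$, so the Cauchy--Schwarz inequality gives $|u(\tau)|\leq\sqrt T\,a(\tau)$.

By \eqref{eq:lyap}, $S+S^\top=-Q^\top Q-BB^\top$. Hence
\[
\frac d{ds}\|e^{Ss}\|_F^2\leq-\|Qe^{Ss}\|_F^2,\qquad\frac d{ds}\|e^{S^\top s}\|_F^2\leq-\|e^{Ss}B\|_F^2.
\]
Since $\|I\|_F^2=\MM$, both $\int_0^\infty\|Qe^{Ss}\|_F^2ds$ and $\int_0^\infty\|e^{Ss}B\|_F^2ds$ are at most $\MM$. It follows that
\[
\int_0^\infty\|Qe^{Ss}B\|_F\,ds\leq\int_0^\infty\|Qe^{Ss/2}\|_F\,\|e^{Ss/2}B\|_F\,ds\leq2\MM.
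\]
Variation of constants now yields $|Qy(t)|\leq\sqrt{\MM T}\|a\|_{L^2(0,t)}+2\MM b$. Since $G_0^{1/2}(c-\hat c)(t)=e^{\sigma t}Qy(t)$, the claim follows from \eqref{eq:norming}.
\end{proof}

The second lemma is an approximation result of the classical Bernstein--Walsh type. It is proved here because explicit constants, and a bound away from the set of approximation, are needed. Write $[u]=|u|+\rho\|\nabla u\|_1$.

\begin{lemma}\label{lem:approx}
Let $n\leq d+1$, let $W\subset[-M,M]^n$ be compact, and let $N\geq N_0$. There is a linear map $\Pi$ from holomorphic functions on $W_\rho$ to polynomials of degree at most $N$ such that $|g|\leq1$ on $W_\rho$ implies
\[
[\Pi g-g]\leq\beta_N\varepsilon_N\ \text{ on }W,\qquad[\Pi g]\leq\beta_N\ \text{ on }[-M,M]^n.
\]
The map $\Pi$ preserves reality and depends on finitely many Taylor coefficients of $g$.
\end{lemma}

\begin{proof}
Let $q=\lfloor N/N_0\rfloor$. For $k\in\{0,\dots,\nu q\}^n$, let the node $y_k$ have coordinates $4M(k_i/(\nu q)-1/2)$, and let
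\[
b_k(x)=\prod_{i=1}^n\binom{\nu q}{k_i}\theta_i^{k_i}(1-\theta_i)^{\nu q-k_i},\qquad\theta_i=\frac12+\frac{x_i}{4M}.
\]
Then $\sum_kb_k\equiv1$. On $[-M,M]^n$ one has $\theta_i\in[1/4,3/4]$, so $b_k>0$ and $\rho\|\nabla b_k\|_1\leq(\rho n\nu q/M)b_k\leq Nb_k$.

If some $a_k\in W$ satisfies $\|a_k-y_k\|\leq\rho/8$, fix one such point and let $g_k$ be the Taylor polynomial of $g$ of degree $q$ at $a_k$. Otherwise let $g_k=0$. Define $\Pi g=\sum_kb_kg_k$. Its degree is at most $(n\nu+1)q\leq N$.

Fix $x\in[-M,M]^n$ and let $\mathcal D$ be the closed polydisc of radius $\rho/4$ about $x$. For $u$ holomorphic near $\mathcal D$, Cauchy's estimate gives
\begin{equation}\label{eq:prod}
[b_ku](x)\leq(N+5)\,b_k(x)\sup_{\mathcal D}|u|.
\end{equation}
Cauchy's estimate also bounds the homogeneous term of degree $i$ of $g$ at $a_k$ by $(\|z-a_k\|/\rho)^i$.

Call $k$ \emph{near} if $\|y_k-x\|\leq\rho/8$. For near $k$, either $g_k=0$ or $\mathcal D$ lies within $\rho/2$ of $a_k$. Hence $|g_k|\leq2$ on $\mathcal D$. If $x\in W$, then $a_k$ exists for every near $k$, and $|g_k-g|\leq2^{-q}$ on $\mathcal D$.

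For the remaining $k$, the bound $\|z-a_k\|\leq3M$ gives $|g_k|\leq\frac32(3M/\rho)^q$ on $\mathcal D$. If $x\in W$, then also $|g_k-g|\leq2(3M/\rho)^q$ there. By Hoeffding's inequality, the weights $b_k(x)$ of these indices sum to at most
\[
2n\exp\Big(-\frac{\nu q\rho^2}{512M^2}\Big)\leq2n(6M/\rho)^{-q}.
\]
Summing \eqref{eq:prod} over $k$ gives $[\Pi g](x)\leq(N+5)(2+4n2^{-q})$. For $x\in W$ it gives $[\Pi g-g](x)\leq(N+5)(1+4n)2^{-q}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Fix $j\leq d$ and write $\beta=\beta_N$, $\varepsilon=\varepsilon_N$. Since $\partial_\tau\phi_\tau=D\phi_\tau f$, the residual of a family $p(\tau,y)$ can be written, wherever the flow is defined, as
\begin{equation}\label{eq:res}
\mathcal R_i=(\partial_\tau-f\cdot\nabla_y)(p-\phi^j)-(\dot\gamma_i-f)\cdot\nabla_yp,\qquad y=\gamma_i(s).
\end{equation}

\emph{Part (a).} Consider the compact set
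\[
W=\{(\tau,y)\in[0,T]\times\R^d:\ \|y-\phi_s(x)\|\leq\rho\text{ for some }x\in K,\ 0\leq s\leq T-\tau\}.
\]
It lies in $[-M,M]^{d+1}$. If $\|z-\phi_s(x)\|<2\rho$ and $\tau+s\leq T$, Gronwall's inequality gives $\|\phi_\tau(z)-\phi_{\tau+s}(x)\|<2\rho e^{LT}=r-F\rho$. The solution therefore continues inside $\OO_r$ to all complex times within $\rho$ of $\tau$. These local extensions agree on overlaps, because they agree at real points. Thus $g(\tau,z)=\phi^j_\tau(z)-z_j$ is holomorphic on $W_\rho$, with $|g|\leq2M$.

Apply Lemma \ref{lem:approx} in the $d+1$ variables $(\tau,y)$. With $P=\Pi g$, set
\[
p(\tau,y)=y_j+P(\tau,y)-P(0,y)-P(\tau,0)+P(0,0).
\]
Then $p(\tau,\cdot)\in V_N$ and $p(0,y)=y_j$. Moreover, $g(0,y)=g(\tau,0)=0$, and $(\tau,y)\in W$ implies that $(0,y)$ and $(\tau,0)$ lie in $W$. Hence
\[
[p-\phi^j]\leq8M\beta\varepsilon\ \text{ on }W,\qquad[p]\leq9M\beta\ \text{ on }[-M,M]^{d+1}.
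\]

Gronwall's inequality also gives
\begin{equation}\label{eq:gron}
\|\gamma_i(s)-\phi_s(\gamma_i(0))\|\leq\delta Te^{LT}\leq\rho.
\end{equation}
Let $a_0=9M\beta(1+F)/\rho$ and $\tau,s\in[0,T]$. If $\tau+s\leq T$, then $(\tau,\gamma_i(s))\in W$, and \eqref{eq:res} gives $|\mathcal R_i|\leq a_0(\varepsilon+\delta)$. If $\tau+s>T$, the bounds on $[p]$ and $\|\dot\gamma_i\|\leq1+F$ give $|\mathcal R_i|\leq a_0$, while $e^{-\sigma(\tau+s)}\leq e^{-\sigma T}$.

With $\eta=\varepsilon+\delta+e^{-\sigma T}$, Lemma \ref{lem:comp} therefore applies with $a=a_0\eta$ and $b=9M\beta\eta$. Since $[0,T]\times K\subset W$,
\[
|\phi_t^j(x)-\hat z_j(t;x)|\leq8M\beta\varepsilon+\Lambda e^{\sigma t}\big(\sqrt{\MM}\,Ta_0+18\MM M\beta\big)\eta,
\]
which implies (a).

\emph{Part (b).} The decay \eqref{eq:decay} is first extended to complex initial states. For $\|z\|<r$, the Schwarz lemma gives $\|f(z)\|\leq F\|z\|/r$ and $\|Df(z)-J\|\leq2L\|z\|/r$. Hence $\|f(z)-Jz\|\leq(\lambda/C)\|z\|$ for $\|z\|\leq r_1$. Variation of constants and Gronwall's inequality then give $\|\phi_t(z)\|\leq Ce^{-\lambda t}\|z\|$ whenever $\|z\|<r_1/C$.

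Now let $\|z-x\|<2\rho$ with $x\in\OO$. For $t\leq t_1$ one has $\|\phi_t(z)-\phi_t(x)\|<r_1/(2C)$, and $\|\phi_{t_1}(x)\|\leq r_1/(2C)$. So the solution stays in $\OO_r$ and $\|\phi_{t_1}(z)\|<r_1/C$. Consequently,
\begin{equation}\label{eq:cflow}
\|\phi_t(z)\|\leq\kappa Me^{-\lambda t},\qquad\|f(\phi_t(z))\|\leq\kappa Fe^{-\lambda t},\qquad z\in\OO_{2\rho},\ t\geq0.
\end{equation}

Let $W$ be the set of real points at distance at most $\rho$ from $\OO$. Then $W_\rho\subset\OO_{2\rho}$, and Cauchy's estimate gives $\|D\phi_t\|\leq\kappa Me^{-\lambda t}/\rho$ on $W$. As long as $\gamma_i$ stays in $W$, integrating the derivative of $u\mapsto\phi_{\tau+s-u}(\gamma_i(u))$ over $[0,s]$ yields
\begin{equation}\label{eq:alek}
\|\phi_\tau(\gamma_i(s))-\phi_{\tau+s}(\gamma_i(0))\|\leq\frac{\kappa M\delta}{\lambda\rho}<\rho.
\end{equation}
The case $\tau=0$ shows that the records never leave $W$.

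Apply Lemma \ref{lem:approx} in $d$ variables to $g_\tau(z)=\phi_\tau^j(z)-e^{-\lambda\tau}z_j$, and set
\[
p(\tau,y)=e^{-\lambda\tau}y_j+(\Pi g_\tau)(y)-(\Pi g_\tau)(0).
\]
Again $p(\tau,\cdot)\in V_N$ and $p(0,y)=y_j$. By \eqref{eq:cflow}, $|g_\tau|\leq2\kappa Me^{-\lambda\tau}$ and $|\partial_\tau g_\tau|\leq\kappa(F+\lambda M)e^{-\lambda\tau}$ on $W_\rho$. Also $g_\tau(0)=0$, $\Pi$ commutes with $\partial_\tau$, and $2\lambda\leq\|J\|\leq F/\rho$. Therefore, on $W$,
\begin{gather*}
[p-\phi^j]\leq4\kappa M\beta\varepsilon e^{-\lambda\tau},\qquad
|\partial_\tau(p-\phi^j)|\leq\frac{3\kappa MF}\rho\beta\varepsilon e^{-\lambda\tau},\qquad
\|\nabla_yp\|_1\leq\frac{5\kappa M}\rho\beta e^{-\lambda\tau}.
\end{gather*}
By \eqref{eq:res}, \eqref{eq:cflow}, and \eqref{eq:alek}, Lemma \ref{lem:comp} applies for every $t\geq0$ with
\[
a(\tau)=\frac{7\kappa M(1+F)}\rho\beta(\varepsilon+\delta)e^{-\lambda\tau},\qquad
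b=\kappa M\Big(4\beta\varepsilon+e^{-\lambda T}+\frac\delta{\lambda\rho}\Big).
\]
Since $\|a\|_{L^2(0,\infty)}=a(0)/\sqrt{2\lambda}$ and $7/\sqrt2<5$, adding $|p-\phi^j|\leq4\kappa M\beta\varepsilon$ gives the bound in (b). The Hurwitz property follows from \eqref{eq:lyap}.
\end{proof}

\section{Order Selection Algorithm}\label{sec:alg}

In this section and the next, $K$ has nonempty interior. Since $\Lambda\leq\MM$ at Fekete points, the order can be selected before any data are collected.

\medskip
\noindent\textbf{Algorithm 1.} The inputs are $K$, $\Delta$, and the constants of Section \ref{sec:prob}. Under Assumption \ref{as:fin}, a horizon $\tau^*<T$ is also given. Under Assumption \ref{as:inf}, $\tau^*=\infty$.
\begin{enumerate}
\item Under Assumption \ref{as:fin}, put $\sigma=T^{-1}\log(1/\varepsilon_N)$ and $\Theta(N)=3D_a\beta_N\MM^2\varepsilon_N^{1-\tau^*/T}$.

Under Assumption \ref{as:inf}, put $\sigma=0$, $T=\lambda^{-1}\log(1/\varepsilon_N)$, and $\Theta(N)=3D_b\beta_N\MM^2\varepsilon_N$.
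\item Select the least $N\geq N_0$ such that $\Theta(N)\leq\Delta$ and $\delta=\varepsilon_N$ meets the smallness condition of Theorem \ref{th:main}.
\item Collect $\MM$ records on $[0,T]$, starting at Fekete points, with defect at most $\varepsilon_N$.
\item Return $\hat A$ from \eqref{eq:est}.
\end{enumerate}

\begin{corollary}
Under Assumption \ref{as:fin} or \ref{as:inf}, Algorithm 1 terminates for every $\Delta>0$, with $N=O(\log(1/\Delta))$ as $\Delta\to0$. The returned model has error at most $\Delta$ on $K$ up to time $\tau^*$.
\end{corollary}

\begin{proof}
By Theorem \ref{th:main}, the error is at most $\Theta(N)$. This is bounded by a polynomial in $N$ times a geometrically decaying factor.
\end{proof}

If the solutions from $K$ exist on $[0,\tau^*]$, then by compactness they exist on a slightly longer interval. Every such horizon is therefore admissible.

Algorithm 1 asks for records of a certain length. Under the Maclaurin decay assumed in \cite{ARK}, records of any length suffice. The proof uses the \emph{two-constants theorem} \cite[Sec.~4.5]{Klimek} in the following form. Let $\Omega\subset\mathbb C^n$ be a bounded convex domain, $E\subset\Omega\cap\R^n$ a nondegenerate closed cube, and $\Omega'\subset\Omega$ compact. Then there is $\vartheta\in(0,1]$ such that every bounded holomorphic $g$ on $\Omega$ satisfies
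\begin{equation}\label{eq:two}
\sup_{\Omega'}|g|\leq\big(\sup_E|g|\big)^\vartheta\big(\sup_\Omega|g|\big)^{1-\vartheta}.
\end{equation}

\begin{proposition}\label{prop:short}
Let Assumption \ref{as:fin} or \ref{as:inf} hold. Suppose that $f(x)=\sum_\alpha f_\alpha x^\alpha$ for $\|x\|<R$, with $\sum_{|\alpha|=n}\|f_\alpha\|\leq C_fR^{-n}$ for all $n$. Let records of any positive length satisfy Assumption \ref{as:data} with defect $\delta_0$. Suppose that they and $\OO_r$ lie in $\{\|z\|\leq R_1\}$, where $R_1<R$. Put $e_N=C_f(R_1/R)^{N+1}/(1-R_1/R)$.

Then there is $\tilde f\in V_N^d$ that obeys the same coefficient bounds and the convex constraints $\|\dot\gamma_i-\tilde f(\gamma_i)\|\leq\delta_0+e_N$ almost everywhere. For any such $\tilde f$, the solutions of $\dot x=\tilde f(x)$ from the points $\gamma_i(0)$ satisfy Assumption \ref{as:data} on $[0,T]$ with
\[
\delta=c\,\big(\Lambda(\delta_0+e_N)\big)^\vartheta,
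\]
provided that this number is at most $1$ and meets the smallness condition of Theorem \ref{th:main}. The constants $c,\vartheta>0$ depend only on $K,C_f,R,R_1$.
\end{proposition}

\begin{proof}
The Maclaurin polynomial $f_N$ of degree $N$ is within $e_N$ of $f$ for $\|z\|\leq R_1$, so it is feasible. Any feasible $\tilde f$ satisfies $\|\tilde f-f_N\|\leq2(\delta_0+e_N)$ along the records, and by continuity at their initial points. By \eqref{eq:norming}, $\|\tilde f-f\|\leq3\Lambda(\delta_0+e_N)$ on $K$.

Both fields are bounded by $2C_f/(1-R_1/R)$ on the polydisc of radius $(R+R_1)/2$. Hence \eqref{eq:two} gives $\|\tilde f-f\|\leq\delta$ for $\|z\|\leq R_1$. The simulated solutions thus have defect at most $\delta$ while they remain in $\OO_r$. Estimate \eqref{eq:gron} or \eqref{eq:alek} keeps them within $\rho$ of $\OO$ on $[0,T]$.
\end{proof}

For exact records started at Fekete points, this $\delta$ decays geometrically in $N$. Applying \eqref{eq:est} to the simulated solutions, with $\sigma$ and $T$ as in Algorithm 1, therefore gives geometric convergence over the prescribed horizon, however short the measured records are.

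\section{Optimality of the Rate and of the Model Order}\label{sec:opt}

In this section, $c$ denotes positive constants that may change from line to line. They may depend on the system and on $K$, but not on the accuracy or the order.

\subsection{Rate of convergence}

Let
\[
E_N=\sup_{t\geq0}\ \min_{p\in V_N^d}\ \max_{x\in K}\|\phi_t(x)-p(x)\|.
\]
Every linear model initialized at $l(x)$ has worst-case error at least $E_N$, even if it is time-varying and designed with knowledge of $f$.

\begin{theorem}\label{th:rate}
Let Assumption \ref{as:inf} hold, and let $K$ be convex and forward invariant, with nonempty interior. Let $\hat E_N$ be the worst-case error over $K$ and $t\geq0$ of the model \eqref{eq:est}, computed with $\sigma=0$ from exact records of length $T=N^2$ started at Fekete points. Then
\[
\limsup_{N\to\infty}\hat E_N^{1/N}=\limsup_{N\to\infty}E_N^{1/N}<1.
\]
\end{theorem}

\begin{proof}
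Since $E_N\leq\hat E_N$, Theorem \ref{th:main}(b) shows that $\mu_*=\limsup E_N^{1/N}<1$. Fix $\mu_*<\mu_1<\mu_2<1$. Let $\mathcal I_N$ be interpolation in $V_N$ at the Fekete points. By \eqref{eq:fekete}, its norm on $C(K)$ is at most $\MM$. Put $p=\mathcal I_N\phi_\tau^j$ and $\epsilon_N=\phi^j_\tau-p$. Then $p(0,x)=x_j$, and $|\epsilon_N|\leq(1+\MM)E_N\leq c\mu_1^N$ on $[0,\infty)\times K$.

For each fixed $k$, the derivative $\partial_\tau^k\phi_\tau$ is bounded on $[0,\infty)\times K$, so $|\partial_\tau^k\epsilon_N|\leq c_k\MM$. The Landau--Kolmogorov inequality on a half-line states that $\|u'\|_\infty\leq c_k'\|u\|_\infty^{1-1/k}\|u^{(k)}\|_\infty^{1/k}$. For a sufficiently large fixed $k$, it gives $|\partial_\tau\epsilon_N|\leq c\mu_2^N$.

Markov's inequality on a convex body \cite{Wil} bounds the gradient of a polynomial of degree $n$ by $cn^2$ times its maximum. Applied to each term of $\epsilon_N=\sum_{n\geq N}(\mathcal I_{n+1}-\mathcal I_n)\phi_\tau^j$, it gives $\|\nabla\epsilon_N\|_1\leq c\mu_2^N$ on $K$.

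The records stay in $K$, so \eqref{eq:res} gives $|\mathcal R_i|\leq c\mu_2^N$. Markov's inequality and \eqref{eq:cflow}, applied to $p$ itself, also give $|\mathcal R_i|\leq cN^2\MM e^{-\lambda\tau}$. Use the first bound for $\tau\leq N^2$ and the second afterwards. Lemma \ref{lem:comp} then applies with $\|a\|_{L^2(0,\infty)}\leq cN\mu_2^N$ and $b=c(\mu_1^N+e^{-\lambda N^2})$. Hence $\limsup\hat E_N^{1/N}\leq\mu_2$, and $\mu_2$ can be taken arbitrarily close to $\mu_*$.
\end{proof}

\subsection{Number of states}

A \emph{linear model of order $n$} is a linear homogeneous system in $\R^n$, possibly time-varying, with a linear output in $\R^d$. Its initial state may be an arbitrary function of $x$. Let $n(\Delta)$ be the least order of a linear model whose output is within $\Delta$ of $\phi_t(x)$ for all $x\in K$ and $t\geq0$. Algorithm 1 gives $n(\Delta)=O(\log^d(1/\Delta))$.

A matrix with eigenvalues $\lambda_1,\dots,\lambda_d$ is \emph{nonresonant} if no $\lambda_i$ equals $\sum_k\alpha_k\lambda_k$ with $\alpha\in\mathbb Z_+^d$ and $\sum_k\alpha_k\geq2$.

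\begin{theorem}\label{th:order}
(a) Let Assumption \ref{as:inf} hold and let $K$ have nonempty interior. Then
\[
n(\Delta)=O\big(\log(1/\Delta)\log\log(1/\Delta)\big)\qquad\text{as }\Delta\to0.
\]
This order is achieved by a time-invariant Hurwitz model obtained by reducing an identified model.

(b) Let $J$ be Hurwitz, diagonalizable, and nonresonant, with a nonreal eigenvalue. Number the coordinates so that a corresponding eigenvector $v$ can be normalized to $v_1=1$. Define
\[
f_\star(x)=Jx+(Jx)_1\,x,\qquad f_\theta=(1-\theta)f+\theta f_\star.
\]
For $\theta=1$ and for almost every $\theta\in[0,1]$, the following holds. If $K$ is a compact neighborhood of the origin in the region of attraction of $f_\theta$, then the system $\dot x=f_\theta(x)$ has
\[
n(\Delta)\geq c\log(1/\Delta)\log\log(1/\Delta)
\]
for all sufficiently small $\Delta$.
\end{theorem}

\begin{proof}[Proof of (a)]
The trajectories are approximated by a common set of exponentials, using the contour quadrature of L\'opez-Fern\'andez and Palencia \cite{LP}.

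Let $y(t)=\phi_t^j(x)$ with $x\in K$. About each $t\geq0$, $y$ extends holomorphically to a disc of radius $r/F$, where $|y|\leq M$. Recall that $\|f(z)\|\leq L\|z\|$ for $\|z\|<r$. If $Ce^{-\lambda t}<r$, then \eqref{eq:decay} and Gronwall's inequality along rays extend $y$ to the disc of radius $\lambda t/L$ about $t$, where $|y|\leq Ce^{-\lambda t}$.

Put $t_0=r/(2F)$. It follows that there are $\alpha\in(0,\pi/6)$ and $\lambda_0>0$, independent of $x$, such that $y(t-t_0)$ is holomorphic near the sector $|\arg t|\leq3\alpha$ and bounded there by $ce^{-2\lambda_0|t|}$.

Let $Y$ be the Laplace transform of $e^{\lambda_0t}y(t-t_0)$. Rotating the ray of integration extends $Y$ holomorphically to $|\arg s|\leq\pi/2+2\alpha$, with $|Y(s)|\leq c/(1+|s|)$. Inversion along the hyperbola $s(u)=\frac{\lambda_0}2(1+\sin(\mathrm iu-\alpha))$ gives
\[
y(t)=\frac1{2\pi\mathrm i}\int_{\R}e^{(s(u)-\lambda_0)(t+t_0)}\,Y(s(u))\,s'(u)\,du,\qquad t\geq0.
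\]
The strip $|\operatorname{Im}u|\leq\alpha/2$ is mapped into $|\arg s|\leq\pi/2+3\alpha/2$. On this strip,
\[
\operatorname{Re}s(u)-\lambda_0\leq-\tfrac{\lambda_0}2\sin(\alpha/2)\cosh(\operatorname{Re}u),\qquad|s'(u)|\leq\tfrac{\lambda_0}2\cosh(\operatorname{Re}u).
\]
So the integrand is at most $c\exp(-c'\cosh\operatorname{Re}u)$, with $c'>0$, uniformly in $t\geq0$ and $x\in K$. The trapezoidal rule with step $\pi\alpha/k$ then has error $O(e^{-k})$ \cite[Thm.~5.1]{TW}. Discarding the nodes with $|u|>\log k+c$ adds an error of the same order.

The real and imaginary parts of the remaining exponentials span a space $\mathcal E_k$ of dimension $O(k\log k)$. Every trajectory from $K$ is uniformly within $ce^{-k}$ of $\mathcal E_k^d$.

Now take an identified model of degree $N$, built as in Algorithm 1, whose error is at most $\Theta=\Theta(N)$. Let $y_i\in\mathcal E_k^d$ be a best uniform approximation of its output from $\gamma_i(0)$. The error of this approximation is at most $\Theta+ce^{-k}$. By \eqref{eq:fekete} and linearity of the model,
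\[
\Big\|\phi_t(x)-\sum_iw_i(x)y_i(t)\Big\|\leq\Theta+\MM(\Theta+ce^{-k}).
\]
This is at most $\Delta$ for suitable $N,k=O(\log(1/\Delta))$. The sum is the output of the Hurwitz system with state space $\mathcal E_k^d$, generator $d/dt$, output map given by evaluation at $0$, and initial state $\sum_iw_i(x)y_i$.
\end{proof}

\begin{proof}[Proof of (b)]
Write $Jv=-\omega v$ and $s_{jk}=j\omega+k\bar\omega$. Since $\omega$ and $\bar\omega$ are independent over $\R$, there are $c_1,c_2>0$ such that
\[
c_1\max(|j|,|k|)\leq|s_{jk}|\leq c_2\max(|j|,|k|),\qquad j,k\in\mathbb Z.
\]
Fix an integer $\chi\geq8c_2/c_1$. For a large integer $q$, define
\[
\mathcal S_q=\{\chi^\ell(j',k'):\ j',k',\ell\in\mathbb Z_+,\ q<j',k'\leq2q,\ \chi^\ell\leq\sqrt q\}.
\]
Call $\ell$ the level. Each level has $q^2$ points, and $q^2\log q/(2\log\chi)\leq\#\mathcal S_q\leq q^3$. Every $(j,k)\in\mathcal S_q$ has $j+k\leq4q^{3/2}$.

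\emph{Step 1: the exponentials indexed by $\mathcal S_q$ occur in the trajectories.} By Poincar\'e's linearization theorem \cite{Arnold}, an analytic field with a Hurwitz nonresonant Jacobian has a unique local analytic linearization tangent to the identity. That is, there is a real analytic map $h_\theta(\xi)=\xi+O(|\xi|^2)$ with $\phi_t(h_\theta(\xi))=h_\theta(e^{Jt}\xi)$ for small $\xi$ and all $t\geq0$. For $\xi=\zeta_1v+\zeta_2\bar v$, the first component of this trajectory is
\[
X(t;\zeta)=\sum_{j+k\geq1}h_{jk}(\theta)\,\zeta_1^j\zeta_2^k\,e^{-s_{jk}t}.
\]
The equation $Dh_\theta(\xi)J\xi=f_\theta(h_\theta(\xi))$ determines $h_\theta$ degree by degree. Since $J$ is independent of $\theta$ and $f_\theta$ is affine in $\theta$, induction shows that the terms of degree $n$ are polynomials in $\theta$ of degree at most $n-1$. Direct substitution gives $h_1(\xi)=\xi/(1-\xi_1)$, so $h_{jk}(1)=\binom{j+k}j\geq1$.

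The Remez inequality \cite{BE} states that $\max_{[0,1]}|P|\leq(4/\operatorname{meas}E)^n\sup_E|P|$ for a real polynomial $P$ of degree at most $n$ and a set $E\subset[0,1]$ of positive measure. Apply it to $\operatorname{Re}h_{jk}$ with $(j,k)\in\mathcal S_q$. The set where $|h_{jk}(\theta)|\leq e^{-q^2}$ then has measure at most $4e^{-\sqrt q/4}$. Since $\sum_qq^3e^{-\sqrt q/4}<\infty$, the Borel--Cantelli lemma shows that almost every $\theta$ satisfies
\begin{equation}\label{eq:coef}
|h_{jk}(\theta)|\geq e^{-q^2}\qquad\text{for all large }q\text{ and all }(j,k)\in\mathcal S_q.
\end{equation}
So does $\theta=1$. Fix a value of $\theta$ that satisfies \eqref{eq:coef}.

\emph{Step 2: an accurate model approximates each of these exponentials.} Let $\mathcal H=L^2((0,\infty),e^{-t}dt)$ and $\psi_{jk}(t)=e^{-s_{jk}t}$. Consider a linear model of order $n$ and accuracy $\Delta$. Its first outputs, for $x\in K$, are bounded and span a complex subspace $Z\subset\mathcal H$ of dimension at most $n$. Let $P_\perp$ be the orthogonal projection onto $Z^\perp$.

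The map $\Phi(\zeta)=P_\perp X(\cdot;\zeta)$ is holomorphic on a small bidisc, where it is bounded independently of the model. For small $\zeta$ with $\zeta_2=\bar\zeta_1$, the initial state is real and lies in $K$, so $\|\Phi(\zeta)\|_{\mathcal H}\leq\Delta$. A complex linear change of variables maps the plane $\zeta_2=\bar\zeta_1$ to $\R^2$. Applying \eqref{eq:two} to the inner products of $\Phi$ with unit vectors gives $\|\Phi\|_{\mathcal H}\leq c\Delta^\vartheta$ on a smaller bidisc. Cauchy's estimate and \eqref{eq:coef} yield
\begin{equation}\label{eq:close}
\|P_\perp\psi_{jk}\|_{\mathcal H}\leq e^{cq^2}\Delta^\vartheta,\qquad(j,k)\in\mathcal S_q.
\end{equation}

\emph{Step 3: these exponentials are quantitatively independent.} Let $s$ and $s'$ range over the exponents indexed by $\mathcal S_q$. The Gram matrix of the exponentials has entries $1/(s+\bar s'+1)$. By Cauchy's determinant formula, as in the classical proof of M\"untz's theorem \cite{BE}, the distance from $e^{-st}$ to the span of the others is
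\begin{equation}\label{eq:dist}
(2\operatorname{Re}s+1)^{-1/2}\prod_{s'\neq s}\frac{|s-s'|}{|s+\bar s'+1|}.
\end{equation}

On the level $\ell$ of $s$, at most $8i$ indices lie at maximum-norm distance $i\chi^\ell$ from the index of $s$, for $1\leq i\leq q$. Each contributes a factor at least $i/(c_3q)$, where $c_3=(4c_2+1)/c_1$. Their product is at least
\[
\exp\Big(-\sum_{i=1}^q8i\log\frac{c_3q}i\Big)\geq e^{-8c_3q^2}.
\]

If the levels of $s$ and $s'$ differ by $i\geq1$, the smaller of $|s|,|s'|$ is at most $4^{-i}$ times the larger. Once $c_1q\geq1$, the larger is at least $4^i$. The corresponding factor is then at least $(1-4^{-i})/(1+2\cdot4^{-i})\geq\exp(-4^{1-i})$. There are at most $2q^2$ such factors for each $i$, so together they contribute at least $e^{-3q^2}$. Hence \eqref{eq:dist} is at least $e^{-cq^2}$.

\emph{Step 4: dimension count.} Suppose that $n<\#\mathcal S_q$. Then some combination $\psi=\sum_{\mathcal S_q}a_{jk}\psi_{jk}$ with $\max|a_{jk}|=1$ is orthogonal to $Z$. By Step 3 and \eqref{eq:close},
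\[
e^{-cq^2}\leq\|\psi\|_{\mathcal H}=\|P_\perp\psi\|_{\mathcal H}\leq q^3e^{cq^2}\Delta^\vartheta.
\]
Thus $\log(1/\Delta)\leq c_4q^2$, with $c_4$ independent of the model and of $q$. For small $\Delta$, let $q$ be the largest integer with $c_4q^2<\log(1/\Delta)$. It follows that $n\geq\#\mathcal S_q\geq q^2\log q/(2\log\chi)$, which is the claim.
\end{proof}

\section{Examples}\label{sec:ex}

The Van der Pol system studied in \cite{ARK} is
\[
\dot x_1=x_2,\qquad\dot x_2=-x_1-x_2+x_1^2x_2.
\]
The guarantee reported there is an error of at most $3$ on $[0,0.2]$. The Jacobian has eigenvalues $(-1\pm\mathrm i\sqrt3)/2$. The function $V=x_1^2+(x_2+x_1-x_1^3/3)^2$ satisfies $\dot V=-2x_1^2(1-x_1^2/3)$, so by LaSalle's principle the region of attraction contains $\{V<3\}$. On any compact subset of that region, Algorithm 1 meets any prescribed bound on $[0,\infty)$. Theorem \ref{th:rate} applies on small sublevel sets of a quadratic Lyapunov function.

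This Jacobian is nonresonant, as comparison of real parts shows. The associated field $f_\star$ is
\[
\dot x_1=x_2+x_1x_2,\qquad\dot x_2=-x_1-x_2+x_2^2.
\]
By Theorem \ref{th:order}, its minimal model order near the origin is $\log(1/\Delta)\log\log(1/\Delta)$, up to constant factors. The same holds for almost every convex combination of the two fields.

Finally, consider $\dot x=-x+x^2$ on $K=[-2,0]$, with flow $\phi_t(x)=e^{-t}x/(1-(1-e^{-t})x)$. The Carleman matrix is triangular, so the output of its exact truncation is the Maclaurin polynomial
\[
e^{-t}x\sum_{k=0}^{N-1}\big((1-e^{-t})x\big)^k.
\]
At $x=-2$, this diverges as $N\to\infty$ for every $t>\log2$. Assumption \ref{as:inf} nevertheless holds, and the models of Algorithm 1 converge uniformly on $K$ for all time.

\section{Discussion}

The last example shows why the comparison with the Carleman matrix had to be abandoned: even exact recovery of that matrix need not give an accurate model. The analysis here rests on the identity \eqref{eq:lyap}, which holds exactly for finite and noisy data. The conditioning of $G$ does not enter the bounds. The only excitation parameter is $\Lambda$, which is computed from the initial states.

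The results have several limits. They concern the estimator \eqref{eq:est} for autonomous systems, and nothing is claimed about convergence of the original estimator of \cite{ARK}. The explicit constant $N_0$ is very large, so Theorem \ref{th:main} does not certify models of small degree. The integrals and the inverse in \eqref{eq:est} are assumed to be evaluated exactly, and no numerical experiments are reported. Noise is measured through the defect $\delta$, which involves the derivatives of the records.

\section{Conclusion and future work}\label{sec:con}

A weight and a boundary term turn monomial lifting into an identification method that, given suitable records of an analytic system, meets any error bound over any finite horizon on which the solutions exist. For a Hurwitz Jacobian, the guarantee extends to all time on compact subsets of the region of attraction. In that case the exponential rate is optimal on convex invariant sets, and the reduced model order is optimal in the worst case for $d\geq2$.

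Open problems include bounds that are sharp at small degree, the effect of finite precision, and whether the lower bound of Theorem \ref{th:order}(b) holds for the Van der Pol system itself.

\end{document}
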